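# Exact merging exponents for Bayes and quasi-Bayes empirical Bayes procedures under moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson compound decision problem, the mixing distribution can be estimated by a Dirichlet process posterior or, at much lower cost, by Newton's algorithm with learning rate of order $n^{-\gamma}$. Favaro and Fortini bounded the rate at which the two resulting rules merge. They assumed that $\gamma>2/3$ and that the oracle prior has a density on a known compact set away from zero, and they asked whether the rate is sharp and whether compactness can be removed. We assume only a bounded moment of order $s>1$. For every $s$, every dimension and every $\gamma\in[1/2,1)$, we determine the exact worst-case exponent of merging, in Hellinger distance and in regret. In one dimension, the compact-support exponent survives for all $\gamma\in(2/3,1)$ if and only if $s\ge3$. For $s<2$ there is an explicit critical value of $\gamma$ below which the marginal distributions merge but the decision rules can diverge. A one-line modification of the quasi-Bayes rule restores merging for every $s>1$.

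***Keywords:*** Dirichlet process prior; empirical Bayes; frequentist merging; heavy tails; Newton's algorithm; regret

## 1 Introduction

### 1.1 Background and motivations

Let $\theta_1,\dots,\theta_n$ be drawn independently from a distribution $G$ on $\mathbb R_+^d=[0,\infty)^d$. Given $\theta_i$, let the count vector $Y_i\in\mathbb N_0^d$ have probability mass function $k_{\theta_i}$, where $k_\theta(y)=\prod_{j\le d}e^{-\theta_j}\theta_j^{y_j}/y_j!$. Write $p_G=\int k_\theta\,G(d\theta)$. The posterior mean $\hat\theta_G(y)$ has coordinates

$$\hat\theta_{G,j}(y)=(y_j+1)\frac{p_G(y+e_j)}{p_G(y)},\qquad j=1,\dots,d\tag{1}$$

(Robbins, 1956). A $g$-modeling procedure inserts an estimate of $G$ into (1) (Efron, 2014).

Favaro and Fortini (2026b) compare two such procedures. The Bayesian one uses the posterior mean of $G$ under a Dirichlet process prior (Ferguson, 1973). The quasi-Bayesian one uses Newton's recursion with learning rate $\alpha_n\asymp n^{-\gamma}$ (Newton et al., 1998; Favaro and Fortini, 2026a). Their main theorem assumes that the oracle prior $G^*$ is absolutely continuous and supported in a known cube $[h_0,h]^d$ with $h_0>0$. For $\gamma\in(2/3,1)$, it states that the squared Hellinger distance between the two fitted marginals is $o_{\mathbb P}(n^{-(1-\gamma)})$, and that the squared $L^2(p_{G^*})$ distance between the two rules is

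$$o_{\mathbb P}\Big(\frac{\log n}{n^{1-\gamma}\log\log n}\Big).\tag{2}$$

For $\gamma=1$ their rates are logarithmic. The proof combines the convergence theory of Martin and Tokdar (2009) with a regret–Hellinger inequality of Jana et al. (2025), and uses compactness in both steps. Their concluding section leaves open the sharpness of these rates, the case of unbounded means, and the case of means arbitrarily close to zero.

Heavy tails are of particular interest, because they are where $g$-modeling is known to outperform Robbins' estimator. For $d=1$ and priors with a bounded $s$-th moment, Shen and Wu (2026) show that the minimax regret is $n^{-2(s-1)/(2s+1)}$ up to logarithms, and that a regularized maximum likelihood rule attains it. Brick et al. (2026) attain it by minimizing an unbiased risk estimate. Both methods use batch optimization. We know of no regret rate for Newton's algorithm, and no merging rate, over these classes.

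### 1.2 Preview of our contributions

We replace the assumptions on $G^*$ by the single condition $\int|\theta|^s\,dG^*\le M$, with $s>1$. The oracle prior may be unbounded or discrete, and may charge the boundary of $\mathbb R_+^d$. Accordingly, the base measure and the initial guess have full support, and neither depends on $s$ or $M$. Theorem 2.4 gives the following.

1. **Exact exponents.** For each $\gamma\in[1/2,1)$ we prove upper and lower bounds with the same exponent for both merging rates. They hold in expectation, in the worst case over the moment class.
2. **The range of validity of (2).** The rate (2) holds up to logarithms for all $\gamma\in(2/3,1)$ exactly when $s\ge\max\{3,2+d/2\}$.
3. **A threshold for merging.** If $s<2$ and $\gamma$ is below an explicit value, the rules fail to merge at some fixed oracle prior, although the marginals merge. This can happen with $\gamma>2/3$.
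4. **A repair.** Returning a weight $1/(n+1)$ to the initial guess, once, restores merging for all $s>1$.

The usual passage from Hellinger distance to regret loses a power of $n$ here, since errors at large counts cost more. We therefore analyze the recursion with a potential weighted by $\theta$. We also prove a pointwise lower bound on its predictive probabilities, which can be exponentially small in a power of $n$.

Several earlier ideas enter the proofs. The unweighted logarithmic potential is that of Martin and Tokdar (2009); see also Orseau et al. (2017). We pass from averages to the last iterate by the device of Shamir and Zhang (2013), and the halving of time intervals in Lemma A.4 is in the spirit of Jain et al. (2019). Lemmas A.1(b) and A.2 are multivariate, and in the second case weighted, relatives of inequalities of Jiang and Zhang (2009) and Shen and Wu (2026). Chen and Wu (2026) use polynomial approximation for such inequalities in the Gaussian model.

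### 1.3 Organization of the paper

Section 2 states the bounds for each procedure and derives the merging theorem. Section 3 evaluates the exponents, and Section 4 lists what remains open. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Merging of Bayes and quasi-Bayes empirical Bayes procedures

### 2.1 The $d$-dimensional setting, $d\ge1$

Write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the Euclidean norm, and $\langle y\rangle=1+|y|$. Fix $s>1$ and $M>0$, and let $\mathcal M_s$ be the set of probability measures $G$ on $\mathbb R_+^d$ with $\int|\theta|^s\,dG\le M$. The observations $Y_1,Y_2,\dots$ are i.i.d. from $p^*=p_{G^*}$, where $G^*\in\mathcal M_s$. Put $\hat\theta^*=\hat\theta_{G^*}$ and

$$d_{\rm H}^2(p,p')=\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2,\qquad \operatorname{Regret}(G,G';G^*)=\sum_y\|\hat\theta_G(y)-\hat\theta_{G'}(y)\|^2p^*(y).$$

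We abbreviate $\operatorname{Regret}(G,G^*;G^*)$ to $\operatorname{Regret}(G,G^*)$.

Call a probability measure on $\mathbb R_+^d$ *regular* if it has a finite mean and a bounded density that is at least $c\langle\theta\rangle^{-A}$ for some $c,A>0$. An example is the density proportional to $\langle\theta\rangle^{-d-2}$.

We write $a_n\preceq b_n$ if $a_n\le(\log n)^Cb_n$ for all large $n$, uniformly in $G^*\in\mathcal M_s$. The rates involve

$$q=\frac{2s}{2s+d},\qquad r=\frac{2(s-1)}{2s+d},\qquad \kappa=\frac{2d+2-sd}{2s+d},\qquad \zeta=\min\Big\{1-\gamma,\frac{\gamma}{s-1}\Big\},$$

and $\kappa_+=\max\{\kappa,0\}$. These satisfy

$$r=q(1-1/s),\qquad \kappa=1-r(1+d/2),\qquad \kappa-r(s-1)=2-s.\tag{3}$$

### 2.2 Bayes empirical Bayes

Let $\hat G_n^{\rm[B]}$ be the posterior mean of $G$ given $Y_{1:n}$ under the prior $\operatorname{DP}(c_0,H)$, with $c_0>0$ fixed. Let $p_n^{\rm[B]}$ be the marginal it induces.

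**Proposition 2.1.** *If $H$ is regular, then*

$$\sup_{G^*\in\mathcal M_s}\mathbb E\,d_{\rm H}^2(p_n^{\rm[B]},p^*)\preceq n^{-q},\qquad \sup_{G^*\in\mathcal M_s}\mathbb E\operatorname{Regret}(\hat G_n^{\rm[B]},G^*)\preceq n^{-r}.$$

This proposition is auxiliary. Its proof, in Appendix A.2, follows Ghosal and van der Vaart (2001), with moment matching on a quadratic partition as in Shen and Wu (2026). Bayesian regret bounds for light-tailed priors appear in Cannella et al. (2026) and Favaro and Fortini (2026b).

### 2.3 Quasi-Bayes empirical Bayes

Let $\alpha_i\in(0,1)$ satisfy $\alpha_i\asymp i^{-\gamma}$. Starting from $G_0$, Newton's algorithm sets

$$G_i(d\theta)=\Big\{1-\alpha_i+\alpha_i\frac{k_\theta(Y_i)}{p_{G_{i-1}}(Y_i)}\Big\}G_{i-1}(d\theta).\tag{4}$$

The quasi-Bayes estimate is $\hat G_n^{\text{[Q-B]}}=G_n$, with marginal $p_n^{\text{[Q-B]}}$. We also consider

$$\tilde G_n=\frac{n}{n+1}G_n+\frac1{n+1}G_0.$$

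This imitates the weight that $\hat G_n^{\rm[B]}$ leaves on $H$. It plays the role of the regularized denominators in Jiang and Zhang (2009), Shen and Wu (2026) and Brick et al. (2026).

**Proposition 2.2.** *Let $G_0$ be regular and $\gamma\in[1/2,1)$. For every $\epsilon>0$, uniformly over $G^*\in\mathcal M_s$,*

$$\mathbb E\,d_{\rm H}^2(p_n^{\text{[Q-B]}},p^*)\preceq n^{-(1-\gamma)}+n^{-q\gamma+\epsilon},\tag{5}$$

$$\mathbb E\operatorname{Regret}(\hat G_n^{\text{[Q-B]}},G^*)\preceq n^{-(1-\gamma)}+n^{-r\gamma+\kappa_+\zeta+\epsilon},\tag{6}$$

$$\mathbb E\operatorname{Regret}(\tilde G_n,G^*)\preceq n^{-(1-\gamma)}+n^{-r\gamma+\epsilon}.\tag{7}$$

See Appendix A.3 for the proof. The next proposition shows that every term in (5) and (6) is needed.

**Proposition 2.3.** *Under the same assumptions, for every $\epsilon>0$,*

$$\sup_{G^*\in\mathcal M_s}\mathbb E\,d_{\rm H}^2(p_n^{\text{[Q-B]}},p^*)\succeq n^{-(1-\gamma)}+n^{-q\gamma-\epsilon},$$

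$$\sup_{G^*\in\mathcal M_s}\mathbb E\operatorname{Regret}(\hat G_n^{\text{[Q-B]}},G^*)\succeq n^{-(1-\gamma)}+n^{-r\gamma+\kappa_+\zeta-\epsilon}.$$

*Moreover, there are a fixed $G^*\in\mathcal M_s$ and a sequence of sample sizes along which $\operatorname{Regret}(\hat G_n^{\text{[Q-B]}},G^*)\ge n^{-r\gamma+\kappa_+\zeta-\epsilon}$ with probability tending to one.*

See Appendix B for the proof. The term $n^{-(1-\gamma)}$ measures how slowly the recursion leaves its initial guess. The term $n^{-r\gamma}$ is the rate of Proposition 2.1 at sample size $1/\alpha_n$. The factor $n^{\kappa_+\zeta}$, present when $s<2+2/d$, has a different origin. The recursion loses mass exponentially fast in rarely visited regions, and then attributes counts from those regions to distant, more frequently visited values of $\theta$. Hellinger distance records only how often this occurs, while regret also records the size of the error.

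### 2.4 Merging of Bayes and quasi-Bayes empirical Bayes

**Theorem 2.4.** *Let $d\ge1$, $s>1$ and $\gamma\in[1/2,1)$, and let $H$ and $G_0$ be regular. Define*

$$\chi=\min\{1-\gamma,\ q\gamma\},\qquad \rho=\min\{1-\gamma,\ r\gamma-\kappa_+\zeta\}.$$

*a) The marginals satisfy*
$$\sup_{G^*\in\mathcal M_s}\mathbb E\,d_{\rm H}^2(p_n^{\rm[B]},p_n^{\text{[Q-B]}})=n^{-\chi+o(1)}.$$

*b) The plug-in rules satisfy*
$$\sup_{G^*\in\mathcal M_s}\mathbb E\operatorname{Regret}(\hat G_n^{\text{[Q-B]}},\hat G_n^{\rm[B]};G^*)=n^{-\rho+o(1)}.$$
*In a) and b), if $1-\gamma$ is strictly the smaller term of the minimum, the factor $n^{o(1)}$ lies between two powers of $\log n$.*

*c) Let $s<2$ and put*
$$\gamma_c=\frac{2d+2-sd}{2d+2s-sd}\in(1/2,1).$$
*If $\gamma>\gamma_c$, the rules merge uniformly over $\mathcal M_s$. If $\gamma<\gamma_c$, there is a fixed $G^*\in\mathcal M_s$ for which $\operatorname{Regret}(\hat G_n^{\text{[Q-B]}},\hat G_n^{\rm[B]};G^*)\to\infty$ in probability along a subsequence.*

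*d) The modified rule always merges with the Bayes rule:*
$$\sup_{G^*\in\mathcal M_s}\mathbb E\operatorname{Regret}(\tilde G_n,\hat G_n^{\rm[B]};G^*)\le n^{-\min\{1-\gamma,\,r\gamma\}+o(1)}.$$

*Proof.* By Minkowski's inequality,

$$\Big|\{\mathbb E\operatorname{Regret}(\hat G_n^{\text{[Q-B]}},\hat G_n^{\rm[B]};G^*)\}^{1/2}-\{\mathbb E\operatorname{Regret}(\hat G_n^{\text{[Q-B]}},G^*)\}^{1/2}\Big|\le\{\mathbb E\operatorname{Regret}(\hat G_n^{\rm[B]},G^*)\}^{1/2}.$$

The same inequality holds for $\tilde G_n$, and for $d_{\rm H}^2$ in place of regret. Since $q\gamma<q$ and $r\gamma<r$, Proposition 2.1 makes the right side smaller, by a power of $n$, than the square roots of the claimed rates. Parts a), b) and d) now follow from Propositions 2.2 and 2.3.

If $s<2$, then $\kappa>0$ and $\zeta=1-\gamma$. Hence $\rho$ has the sign of $\gamma-\kappa/(r+\kappa)=\gamma-\gamma_c$. The first claim of c) follows from b). The second follows from the last assertion of Proposition 2.3, because the regret of the Bayes rule tends to zero in probability. ∎

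## 3 Illustrations

### 3.1 The $1$-dimensional setting

The second term in $\rho$ increases with $\gamma$, so the best learning rate equates the two terms. For $d=1$ this gives the following values.

| Moment order | Best $\gamma$ | Best merging exponent $\rho$ |
|---|---|---|
| $1<s\le3$ | $(s+5)/(3s+3)$ | $2(s-1)/(3s+3)$ |
| $3\le s\le4$ | $(s-1)/(2s-3)$ | $(s-2)/(2s-3)$ |
| $s\ge4$ | $(2s+1)/(4s-1)$ | $2(s-1)/(4s-1)$ |

Thus $\rho=1-\gamma$ throughout $(2/3,1)$ if and only if $s\ge3$. For $s>3$ the best exponent exceeds $1/3$, the supremum of the exponents in (2).

For $s<2$ we have $\gamma_c=(4-s)/(2+s)$, which exceeds $2/3$ when $s<8/5$. Take $s=3/2$ and $\gamma=0.7$. The worst-case squared Hellinger distance between the marginals is $n^{-3/10+o(1)}$, whereas the worst-case squared distance between the rules grows as $n^{1/80+o(1)}$. With $\tilde G_n$ the latter is at most $n^{-7/40+o(1)}$.

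### 3.2 The $d$-dimensional setting, $d>1$

To have $\rho=1-\gamma$ throughout $(2/3,1)$, it is necessary that $r\ge1/2$, that is, $s\ge2+d/2$. For $d\ge2$ this is also sufficient, since it forces $\kappa\le0$.

In any dimension, suppose that $G^*$ has moments of all orders. Letting $s$ grow gives the upper bound $n^{-(1-\gamma)}$, up to logarithms, for every $\gamma\in(1/2,1)$. This covers the Weibull, uniform and half-Gaussian oracle priors simulated by Favaro and Fortini (2026b), provided that $H$ and $G_0$ are regular.

## 4 Concluding remarks

Theorem 2.4 identifies exponents, and leaves the lower-order factors open. In particular it does not decide the cases with $\rho=0$. When a compact support is known and used by both procedures, the logarithmic factor in (2) is more precise than ours. The endpoint $\gamma=1$ is not treated.

The lower bounds are worst-case statements, proved with discrete priors. They carry large powers of $\log n$, so the divergence in part c) need not be visible at moderate sample sizes. Finally, the best $\gamma$ depends on $s$, and a data-driven choice that adapts to the tail of $G^*$ would be useful.

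## Appendix

Constants $c,C>0$ may change from line to line and never depend on $n$ or on $G^*\in\mathcal M_s$. We take $n$ large and put

$$\ell=\log n,\qquad\alpha=n^{-\gamma},\qquad t=n^{1-\gamma},\qquad X=n^{2+6/(s-1)},\qquad\beta_i=\frac{\alpha_i}{1-\alpha_i}.$$

Note that $-\log(1-\alpha_i)\le\beta_i\le Ci^{-\gamma}$. Let $D(a,b)=a\log(a/b)-a+b$, so that $(\sqrt a-\sqrt b)^2\le D(a,b)\le(a-b)^2/b$. With square roots taken coordinatewise, define

$$I(y,\theta)=\sum_jD(y_j,\theta_j),\quad\Delta(y,\theta)=\|\sqrt y-\sqrt\theta\|,\quad\bar k(y)=k_y(y),$$

$$u_G=-\log p_G,\qquad h_G=(\sqrt{p_G}-\sqrt{p^*})^2.$$

A subscript $i$ in place of $G$ refers to $G_i$, and $u^*=u_{G^*}$. The symbols $P^*$ and $E^*$ integrate over a fresh observation $Y\sim p^*$ only.

## A Proofs: upper bounds

### A.1 Auxiliary lemmas

**Lemma A.1.**

*(a) We have $k_\theta(y)=\bar k(y)e^{-I(y,\theta)}\le e^{-\Delta(y,\theta)^2}$ and $\bar k(y)\asymp\prod_j(1+y_j)^{-1/2}$. If $Y\sim k_\theta$, then $\mathbb P(\Delta(Y,\theta)>z)\le2de^{-z^2/d}$.*

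*(b) If $p_G(y)>0$, then $\Delta(y,\hat\theta_G(y))^2\le u_G(y)$. Hence*
$$\|\hat\theta_G-y\|^2\le C(|y|u_G+u_G^2),\qquad|\hat\theta_G|\le2|y|+2u_G,\qquad|y|\le2|\hat\theta_G|+2u_G.$$

*(c) The variables $\langle Y\rangle$, $|\hat\theta^*(Y)|$ and $\|\hat\theta^*(Y)-Y\|^2$ have $s$-th moments at most $C$. Also $\sum_y\min\{p^*,z\bar k\}\le Cz^q$ for $z>0$.*

*(d) If $G$ is regular, then $u_G(y)\le C\log(2\langle y\rangle)$.*

*Proof.* Part (a) follows from the definitions, Stirling's formula and the Poisson Chernoff bound.

For (b), the posterior $G(\cdot\mid y)$ satisfies

$$\int e^{I(y,\theta)}G(d\theta\mid y)\le\bar k(y)/p_G(y)\le e^{u_G(y)}.\tag{A.1}$$

Apply Jensen's inequality, using the convexity of $I(y,\cdot)$.

For (c), part (a) and $\|Y-\theta\|^2\le C(|\theta|\Delta^2+\Delta^4)$ give $\mathbb E\|Y-\theta\|^{2s}\le C$. Conditional Jensen then gives the moment bounds. The sum is at most $C(zx^{d/2}+x^{-s})$ for every $x\ge1$. Take $x=z^{-2/(2s+d)}$ when $z\le1$; the case $z>1$ is trivial.

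For (d), integrate over $y+[0,1]^d$, where $k_\theta(y)\ge e^{-d}\bar k(y)$. ∎

We record some consequences. If $Z\ge0$ and $E^*Z^s\le C$, then Hölder's inequality, (3) and the choice of $X$ give

$$P^*(\mathcal B)\preceq z^q\ \Longrightarrow\ E^*[Z;\mathcal B]\preceq z^r,\qquad E^*[Z\log(2Z);Z>X]\le Cn^{-3}.\tag{A.2}$$

Counting the points with $|y|\le X$ gives

$$P^*(|Y|>X\text{ or }u^*(Y)>\ell^2)\le Cn^{-2}.\tag{A.3}$$

**Lemma A.2.** *Let $\Lambda\ge2$, $x\ge1$, $b\in\{0,1\}$ and $\mathcal A=\{y:|y|\le x,\ u_G(y)\le\Lambda,\ u^*(y)\le\Lambda\}$. Then*

$$\sum_{y\in\mathcal A}\langle y\rangle^{b-1}\|\hat\theta_G-\hat\theta^*\|^2p^*\le C\Lambda^{10}\Big\{\sum_{|y|\le2x}\langle y\rangle^bh_G+xe^{-\Lambda}\Big\}.$$

*Proof.* Fix $y\in\mathcal A$ and a coordinate $j$. Put $m=\lceil\Lambda\rceil$ and $R=\lfloor\sqrt{y_j/\Lambda}/30\rfloor$.

Suppose first that $R<8m^2$. By Lemma A.1(b), $y_j$, $\hat\theta_{G,j}$ and $\hat\theta_j^*$ are at most $C\Lambda^5$. By (1),

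$$\sqrt{p^*(y)}\Big(\sqrt{\hat\theta_{G,j}}-\sqrt{\hat\theta^*_j}\Big)=\sqrt{y_j+1}\,\big(\sqrt{p_G}-\sqrt{p^*}\big)(y+e_j)-\sqrt{\hat\theta_{G,j}}\,\big(\sqrt{p_G}-\sqrt{p^*}\big)(y).$$

Hence $(\hat\theta_{G,j}-\hat\theta_j^*)^2p^*(y)\le C\Lambda^{10}\{h_G(y)+h_G(y+e_j)\}$, which suffices.

Now let $R\ge8m^2$. Put $\xi=\log(\theta_j/y_j)$ and $\delta=\sqrt{\Lambda/y_j}\le1$. Then

$$I(y,\theta)\ge y_j(e^\xi-1-\xi)\ge\tfrac13y_j\min\{\xi^2,|\xi|\}\ge\tfrac13\Lambda(|\xi|/\delta-1).$$

By (A.1) and Jensen's inequality, $\int e^{|\xi|/(10\delta)}G(d\theta\mid y)\le e^{0.4}<3/2$. So $\Phi_G(z)=\int e^{z\xi}G(d\theta\mid y)$ is analytic, with $|\Phi_G-1|<1/2$, on the complex disc $|z|\le3R$. The same holds for $G^*$. Thus $\phi=\log\Phi_G-\log\Phi_{G^*}$ is analytic on this disc, with $|\phi|\le2$ and $\phi(0)=0$.

For integers $0\le z\le R$,

$$p_G(y+ze_j)=p_G(y)\,\Phi_G(z)\,\frac{y_j^z\,y_j!}{(y_j+z)!},$$

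and the last fraction is at least $e^{-z^2/y_j}\ge1/2$. Writing $\lambda=\log(p_G/p^*)$, we obtain

$$p^*(y+ze_j)\ge p^*(y)/4,\qquad\lambda(y+ze_j)=\lambda(y)+\phi(z),\qquad|\hat\theta_{G,j}-\hat\theta_j^*|\le Cy_j|\phi(1)|.$$

By Cauchy's estimates, the Taylor polynomial of $\phi$ of degree $m$ has error at most $e^{-\Lambda}z/R$ on $[0,R]$. For any real polynomial $P$ of degree at most $m$, Markov's inequality for polynomials gives $\|P'\|_\infty\le2m^2\|P\|_\infty/R$ on $[0,R]$. In particular $|P|\ge\|P\|_\infty/2$ at $R/(8m^2)$ or more integers of this interval. Consequently, for every real $\lambda_0$,

$$\phi(1)^2\le\frac{Cm^6}{R^2}\Big\{\frac1R\sum_{z=0}^R(\lambda_0+\phi(z))^2+e^{-2\Lambda}\Big\}.$$

Take $\lambda_0=\lambda(y)$ if $|\lambda(y)|\le3$, and $\lambda_0=0$ otherwise. In both cases $(\lambda_0+\phi(z))^2\le25\min\{1,\lambda(y+ze_j)^2\}$. Since $p^*\min\{1,\lambda^2\}\le Ch_G$,

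$$(\hat\theta_{G,j}-\hat\theta_j^*)^2p^*(y)\le C\Lambda^7y_j\Big\{\frac1R\sum_{z=0}^Rh_G(y+ze_j)+e^{-2\Lambda}p^*(y)\Big\}.$$

Multiply by $\langle y\rangle^{b-1}$ and sum over $y$ and $j$. A point $y'=y+ze_j$ has $y_j\le y_j'\le2y_j$. It therefore arises from $O(R)$ points $y$, all with comparable values of $R$, and the claim follows. ∎

**Lemma A.3.** *Suppose $u_G(y)\le C(\ell+\log\langle y\rangle)$ for all $y$, and let $x=n^{2/(2s+d)}$. Then*
$$\operatorname{Regret}(G,G^*)\preceq\sum_{|y|\le2x}\langle y\rangle h_G+n^{-r}.$$

*Proof.* Apply Lemma A.2 with $b=1$ and $\Lambda=\ell^2$. By (A.3), $P^*(\mathcal A^c)\le Cn^{-q}$. On $\mathcal A^c$, compare both rules with $y$. Lemma A.1(b) gives $\|\hat\theta_G-y\|^2\le C\ell^2\langle y\rangle\log(2\langle y\rangle)$, which is at most $C\ell^3\langle y\rangle$ when $|y|\le X$. Conclude by Lemma A.1(c) and (A.2). ∎

We now turn to the recursion. Let $f_i=dG_i/dG_0$ be the product of the first $i$ factors in (4). For $v\in\mathbb R_+^d$ we have $k_{\theta+v}\ge e^{-|v|}k_\theta$, and hence $f_i(\theta+v)\ge e^{-i|v|}f_i(\theta)$. Integrating over $v\in[0,1/n]^d$ shows that, for $i\le n+1$,

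$$f_i(\theta)\le Cn^d\langle\theta\rangle^A,\qquad f_i(\theta)k_\theta(y)\le Cn^d\langle\theta\rangle^Ap_i(y).\tag{A.4}$$

Since $f_i\ge e^{-\beta_i}f_{i-1}$, Lemma A.1(d) also gives

$$u_i(y)\le C(t+\log\langle y\rangle).\tag{A.5}$$

The next lemma improves (A.5). For $|y|\le X$, define the deterministic quantities

$$B(y,u)=\{y'\in\mathbb N_0^d:|y'|\le X,\ \Delta(y,y')\le\sqrt u/\ell^2\},$$

$$U(y)=\min\{u\in\mathbb N:u\ge\ell^3,\ P^*(B(y,u))\ge\ell^2\alpha/u\}.$$

**Lemma A.4.** *There is an event $\Omega_n$, of probability at least $1-e^{-c\ell^2}$, on which*
$$u_i(y)\le3U(y)\qquad\text{for all }|y|\le X\text{ and }n/2\le i\le n.$$
*Moreover $U(y)\le C\ell^4\langle y\rangle$, and for $x\ge1$ and integers $u\ge\ell^3$,*

$$P^*\big(|Y|\le\min\{x,X\},\ U(Y)>u\big)\preceq\frac\alpha u\Big(1+\frac xu\Big)^{d/2}.\tag{A.6}$$

*Proof.* For $u\ge C\ell^4\langle y\rangle$, the set $B(y,u)$ contains a fixed bounded set of probability at least $1/2$. This bounds $U$. For (A.6), cover $\{|y|\le\min\{x,X\}\}$ by $C(1+\ell^2\sqrt{x/u})^d$ subsets of $\Delta$-diameter at most $\sqrt u/\ell^2$. Any of them that contains a point with $U>u$ has probability less than $\ell^2\alpha/u$. It remains to construct $\Omega_n$.

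*Step 1: a variational form of $u_i$.* Let $\mathcal T=[1/n,X^2]^d$. By (A.4) we can choose $C_1$ so that $g_i=C_1\ell-\log f_i\ge0$ on $\mathcal T$ for all $i\le n$. Put

$$v_i(y)=\min_{\theta\in\mathcal T}\{g_i(\theta)+I(y,\theta)\}.$$

We claim that $|v_i(y)-u_i(y)|\le C\ell$ for $|y|\le X$. The lower bound on $v_i$ is (A.4). For the upper bound, $p_i(y)$ is an average of $f_i(\theta)k_\theta(y)$, so some $\theta$ has $f_i(\theta)k_\theta(y)\ge p_i(y)$. By (A.4) and (A.5), this point satisfies $\Delta(y,\theta)^2\le C(t+\log\langle\theta\rangle)$, and so $|\theta|\le CX$. Adding $1/n$ to each coordinate puts it in $\mathcal T$ and loses only a constant factor. This proves the claim.

The inequality $z\log^2z\le C(1+\log_+z)D(z,1)$ gives, for $\theta\in\mathcal T$ and real $y\in\mathbb R_+^d$ with $|y|\le X$,

$$\|\nabla_{\sqrt y}\,I\|^2=4\sum_jy_j\log^2(y_j/\theta_j)\le C\ell\,I(y,\theta).$$

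Therefore $\sqrt{I(\cdot,\theta)}$ and $\sqrt{v_i}$ are $C\sqrt\ell$-Lipschitz for $\Delta$ on $\{|y|\le X\}$.

*Step 2: a large value forces a shortage of observations.* Fix $y$ and $n'\in[n/2,n]$. Put $u=U(y)$ and $B=B(y,u)$, and suppose that $v_{n'}(y)>2u$. Let $J=\lceil\log_2n\rceil+1$ and, for $0\le j\le J$,

$$\lambda_j=u+\frac{ju}{2J},\qquad m_j=\max\{i\le n':v_i(y)\le\lambda_j\}.$$

These times exist because $v_0(y)\le C\ell\le u$, and $m_0\le\dots\le m_J<n'$. As $2^J>n$, some $j<J$ satisfies $n'-m_j\le2N$, where $N=n'-m_{j+1}$. Since $\gamma<1$, it follows that $\sum_{m_j<i\le n'}\beta_i\le CN\alpha$. Now $v_i\le v_{i-1}+\beta_i$, and $v_i(y)$ rises by at least $u/2$ between times $m_{j+1}$ and $n'$. Hence

$$u\le CN\alpha.\tag{A.7}$$

Let $\theta$ attain $v_{m_j}(y)$, so that $I(y,\theta)\le\lambda_j$ and $g_{m_j}(\theta)\le2u$. For $m_{j+1}<i<n'$ we have $v_i(y)>\lambda_{j+1}$. For such $i$ and every $y'\in B$, the Lipschitz bounds give

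$$v_i(y')-I(y',\theta)\ge\frac u{2J}-Cu\ell^{-3/2}\ge\frac u{4J}.$$

So whenever $Y_{i+1}\in B$, using $u\ge\ell^3$,

$$\log\frac{f_{i+1}(\theta)}{f_i(\theta)}\ge\log\frac{\alpha_{i+1}k_\theta(Y_{i+1})}{p_i(Y_{i+1})}\ge\frac u{4J}-C\ell\ge\frac u{8J}.$$

Every other increment is at least $-\beta_{i+1}$. The increments from time $m_j$ to time $n'$ add up to $g_{m_j}(\theta)-g_{n'}(\theta)\le2u$. Let $Z$ count the observations among $Y_{n'-N+2},\dots,Y_{n'}$ that lie in $B$. With (A.7), we conclude that $Z\le C\ell N\alpha/u$.

*Step 3: shortages are unlikely.* For fixed $(y,n',N)$ satisfying (A.7), the count $Z$ is binomial with mean at least $\ell^2N\alpha/(2u)\ge c\ell^2$. The bound of Step 2 is less than half this mean, so it has probability at most $e^{-c\ell^2}$. There are polynomially many triples. Outside the union of these events, $u_{n'}(y)\le2u+C\ell\le3u$. ∎

Let $w$ be one of the two weights $w(\theta)=1$ and $w(\theta)=\langle\theta\rangle$. Define

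$$G(w)=\int w\,dG,\quad w_G(y)=\int w(\theta)\,G(d\theta\mid y),\quad\omega=w_{G^*},\quad\psi_G=p^*D(\omega,w_G),\quad\mathcal E(G)=\sum_y\psi_G,$$

with $\omega=1$ where $p^*=0$. For $w=1$ we have $\mathcal E=0$. For $w=\langle\theta\rangle$ we have $w_G=1+|\hat\theta_G|$.

**Lemma A.5.** *Let $\mathcal A_n$ be the set of Lemma A.2 with $G=G_n$, $x=X$ and $\Lambda=3\lceil\ell^3\rceil$, and let $w=\langle\theta\rangle$. Then*

$$\mathbb E\,E^*\big[\|\hat\theta_n-\hat\theta^*\|^2;\mathcal A_n^c\big]\preceq\alpha^rn^{\kappa_+\zeta},\qquad\mathbb E\,\mathcal E(G_n)\preceq\mathbb E\,d_{\rm H}^2(p_n,p^*)+\alpha^r.$$

*Proof.* On $\mathcal A_n$, Lemma A.1(b) gives $w_n\ge c\langle y\rangle/\Lambda$. Hence $D(\omega,w_n)\preceq\|\hat\theta_n-\hat\theta^*\|^2/\langle y\rangle$ there, and Lemma A.2 with $b=0$ bounds this part of $\mathcal E(G_n)$.

On $\mathcal A_n^c$ we use $D(\omega,w_n)\le\omega\log\omega+w_n$ and compare both rules with $y$. Four integrands remain:

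$$\omega\log\omega,\qquad\|\hat\theta^*-y\|^2,\qquad w_n,\qquad\|\hat\theta_n-y\|^2.$$

By (A.5), the last two are at most $Cn^2\langle y\rangle\log(2\langle y\rangle)$. So the event $\Omega_n^c$ contributes $O(1/n)$ to all four, and by (A.2) the set $\{|y|>X\}$ contributes $O(1/n)$ to the last two.

On $\Omega_n$, (A.3) and (A.6) with $x=\alpha^{-2/(2s+d)}$ give $P^*(\mathcal A_n^c)\preceq\alpha^q$. Also $u_n\preceq\langle y\rangle$, and hence $w_n\preceq\langle y\rangle$, for $|y|\le X$. By (A.2), the first three integrands contribute $\preceq\alpha^r$. So does the fourth on the set where $u_n\le\Lambda$.

It remains to treat the fourth integrand where $|y|\le X$ and $u_n>\Lambda$. There $V=\min\{U,t\}$ exceeds $\lceil\ell^3\rceil$, and $u_n\le CV\preceq\langle y\rangle$. Hence $\|\hat\theta_n-y\|^2\preceq\langle y\rangle V$. Cover this region by $O(\ell^2)$ sets

$$\{y:|y|\le X,\ x/2<\langle y\rangle\le x,\ u<V\le2u\},$$

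with integers $u\ge\ell^3$. A nonempty set has $u\le t$ and $u\preceq x$. By the moment bound and (A.6), its contribution is

$$\preceq\min\{ux^{1-s},\ \alpha x^{1+d/2}u^{-d/2}\}\le\alpha^ru^\kappa.$$

The last step takes the geometric mean with weights $1-r$ and $r$. This suffices if $u\le n^\zeta$.

If $n^\zeta<u\le t$, then $\zeta=\gamma/(s-1)<1-\gamma$, which forces $s>2$. In that case (3) gives $ux^{1-s}\preceq u^{2-s}\le n^{\zeta(2-s)}=\alpha^rn^{\kappa\zeta}$. ∎

The next lemma is a deterministic inequality for the drift of the weighted potential. Fix $z>0$ and $L\ge e^{16}$, and put

$$a=z\bar k,\quad S=\{y:p^*\ge La\},\quad Q^*=p^*\omega,\quad Q_G=(p_G+a)w_G,\quad\sigma=\sum_y\omega\min\{p^*,La\}.$$

The set $S$ is finite, because $p^*/\bar k=\int e^{-I}dG^*\to0$ as $|y|\to\infty$. For $G$ an iterate of (4), and $\nu$ an iterate or $G^*$, define

$$\mathcal K(\nu)=\sum_SD(Q^*,Q_\nu)+\sum_{S^c}p_\nu w_\nu,$$

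$$\Gamma(\nu,G)=\sum_y\Big\{\frac{p^*p_\nu w_\nu}{p_G+a}-p^*w_G-p_\nu w_\nu+p_Gw_G\Big\}.$$

**Lemma A.6.** *With $\eta=8/\log L\le1/2$,*

$$\Gamma(\nu,G)\ge(1-\eta)\mathcal K(G)-\mathcal K(\nu)-5\mathcal E(G)-2\mathcal E(\nu)-4\sigma.\tag{A.8}$$

*Moreover $\mathcal K(G^*)\le\sigma$ and $\sum_yw_Gh_G\le C\{\mathcal K(G)+\mathcal E(G)+\sigma\}$.*

*Proof.* Since $x\ge2\log x$ for $x>0$,

$$p^*w_G\le2Q^*+2\psi_G,\tag{A.9}$$

and likewise for $\nu$. Off $S$, the summand of $\Gamma$ is therefore at least $p_Gw_G-p_\nu w_\nu-2Q^*-2\psi_G$.

On $S$, the summand equals

$$\Big[p^*w_G\Big(\frac{Q_\nu}{Q_G}-1\Big)+Q_G-Q_\nu\Big]-\frac{a\,p^*w_\nu}{p_G+a}+aw_\nu-aw_G.$$

Expanding $D(\omega,w_GQ_\nu/Q_G)\ge0$ shows that the bracket is at least $D(Q^*,Q_G)-D(Q^*,Q_\nu)-\psi_G$. By (A.9) and $a\le p^*$, the other terms add up to at least

$$-\frac{2aQ^*}{p_G+a}-2\psi_\nu-2a\omega-2\psi_G.$$

Finally,

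$$\frac{aQ^*}{p_G+a}\le La\omega+\psi_G+\frac4{\log L}D(Q^*,Q_G).$$

This is clear if $p_G+a\ge p^*/L$. Otherwise, bound the left side by $Q^*$ and distinguish two cases. If $w_G\ge\sqrt L\,\omega$, then $\psi_G\ge Q^*$. If not, then $Q_G\le Q^*/\sqrt L$, and so $D(Q^*,Q_G)\ge Q^*(\log L)/4$. Summing over $y$ gives (A.8).

The bound on $\mathcal K(G^*)$ follows from $D(p^*,p^*+a)\le a$. For the last claim, off $S$ use $h_G\le p_G+p^*$ and (A.9). On $S$ use

$$\sqrt{w_G}\big(\sqrt{p_G+a}-\sqrt{p^*}\big)=\big(\sqrt{Q_G}-\sqrt{Q^*}\big)+\sqrt{p^*}\big(\sqrt\omega-\sqrt{w_G}\big).$$

This gives $w_Gh_G\le4D(Q^*,Q_G)+4\psi_G+2aw_G$, and (A.9) bounds the last term. ∎

**Lemma A.7.** *Let $\varrho=q$ if $w=1$, and $\varrho=r$ if $w=\langle\theta\rangle$. Fix $0<\epsilon<\varrho\gamma$ and put $\tau_n=n^{-(1-\gamma)}+n^{-\varrho\gamma+\epsilon}$. If $\mathbb E\,\mathcal E(G_n)\preceq\tau_n$, then $\mathbb E\sum_yw_nh_n\preceq\tau_n$.*

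*Proof.* Let $m_0=\lceil n/2\rceil$. At time $i$ we use Lemma A.6 with

$$(z,L)=(\alpha_{i+1},e^{16})\ \text{ if }i<m_0,\qquad(z,L)=\Big(\sup_{k>m_0}\alpha_k,\ n^\epsilon\Big)\ \text{ if }m_0\le i\le n.$$

Write $a_i$, $\sigma_i$ and $\Gamma_i$ for the corresponding quantities. Lemma A.1(c) and Hölder's inequality give $\sigma_i\le C(Lz)^\varrho\le C\tau_{i+1}$.

By hypothesis, and by (A.5) for bounded $i$, the sequence $\mathbb E\,\mathcal E(G_i)$ is bounded, and it is at most $\ell^C\tau_{i+1}$ for $i\le n$. By (4),

$$G_{i+1}(w)-G_i(w)=\alpha_{i+1}\{w_i(Y_{i+1})-G_i(w)\}.\tag{A.10}$$

Together with (A.9), this shows that $\sup_i\mathbb E\,G_i(w)\le C$.

For $x\ge0$ we have $\log(1-\alpha_i+\alpha_ix)\ge-\beta_i+\alpha_ix/(1+\alpha_ix)$. Since $\beta_i=\alpha_i(1+\beta_i)$ and $\alpha_{i+1}k_\theta\le a_i$, it follows that

$$\log\frac{f_{i+1}(\theta)}{f_i(\theta)}\ge\alpha_{i+1}\Big\{\frac{k_\theta(Y_{i+1})}{(p_i+a_i)(Y_{i+1})}-1-\beta_{i+1}\Big\}.$$

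Let $\nu$ be $G^*$ or $G_m$. Integrate this inequality against $w\,d\nu$, subtract (A.10), take expectations, and sum over $m\le i\le n$. Since $\sum_yp_Gw_G=G(w)$, the result is

$$\sum_{i=m}^n\alpha_{i+1}\big\{\mathbb E\,\Gamma_i(\nu,G_i)-C\beta_{i+1}\big\}\le\mathbb E\Big[\int w\log\frac{f_{n+1}}{f_m}\,d\nu-G_{n+1}(w)+G_m(w)\Big].\tag{A.11}$$

For times $m\ge m_0$ the functional $\mathcal K$ does not change, and $\eta=8/(\epsilon\ell)$. For these times put

$$K_m=\mathbb E\,\mathcal K(G_m),\qquad T_m=\sum_{i=m}^n\alpha_{i+1},\qquad\bar K_m=\frac1{T_m}\sum_{i=m}^n\alpha_{i+1}K_i.$$

First take $m=0$ and $\nu=G^*$. By (A.4) and the moment condition, the right side of (A.11) is at most $C\ell$. Apply Lemma A.6 and discard the nonnegative terms $\mathcal K(G_i)$ with $i<m_0$. Since $\sum_{i\le n+1}\alpha_i\tau_i\le C\ell\,t\,\tau_n$ and $T_{m_0}\asymp t$, we get $\bar K_{m_0}\preceq\tau_n$.

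Next take $m_0\le m<n$ and $\nu=G_m$. The right side of (A.11) is now nonpositive, because $\log x\le x-1$. So (A.8) gives $(1-\eta)\bar K_m\le K_m+\ell^C\tau_n$. Substituting into $T_{m+1}\bar K_{m+1}=T_m\bar K_m-\alpha_{m+1}K_m$ yields

$$\bar K_{m+1}\le\bar K_m+\frac C{n-m}\big(\eta\bar K_m+\ell^C\tau_n\big).$$

The product $\prod_m\{1+C\eta/(n-m)\}$ is at most $e^{C/\epsilon}$. Hence $K_n=\bar K_n\preceq\tau_n$, and the last assertion of Lemma A.6 completes the proof. ∎

### A.2 Proof of Proposition 2.1

Put $x=n^{2/(2s+d)}$, $N=x^{d/2}=n^{1-q}$, $\delta=e^{-3\ell^2}$ and $\mathcal Y=\{y:|y|\le x\}$.

*Approximation.* As a function of $z=\sqrt\theta$, the kernel $\prod_je^{-z_j^2}z_j^{2y_j}/y_j!$ is entire, with modulus at most $e^{2\|\operatorname{Im}z\|^2}$. By Cauchy's estimates it is Lipschitz in real $z$, and on every unit cube it is within $\delta$ of a polynomial of degree $C\ell^2$. Both statements are uniform in $y$.

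Given $G$, truncate each $z_j$ at $\sqrt x+2\ell$. On each of the $O(N)$ remaining unit cubes, match the moments up to degree $C\ell^2$ with $C\ell^{2d}$ atoms, using Carathéodory's theorem. Then round the atoms and weights to precision $\delta/n^2$. We obtain a family $\mathcal F$ of probability measures, each with at most $CN\ell^{2d}$ atoms, such that $\log|\mathcal F|\le CN\ell^{2d+2}$. Every $p_G$ is within $C\delta$ of some $p_F$, $F\in\mathcal F$, uniformly on $\mathcal Y$.

The posterior has density with respect to the prior proportional to

$$R(G)=\prod_{i:Y_i\in\mathcal Y}\frac{p_G(Y_i)}{p^*(Y_i)}\prod_{i:Y_i\notin\mathcal Y}p_G(Y_i).$$

*Denominator.* By (A.3) and a binomial bound, the following holds with probability at least $1-C/n$: at most $\ell N$ observations lie outside $\mathcal Y$, and every observation satisfies $|Y_i|\le X$ and $u^*(Y_i)\le\ell^2$. Fix such a sample.

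Let $F\in\mathcal F$ approximate $G^*$. Let $F'$ be $(1-1/n)F$ plus an atom of mass $n^{-2}$ at each $Y_i\notin\mathcal Y$. Partition $\mathbb R_+^d$ into cells that are cubes of side $\delta$ in $z$. Let $C_1,\dots,C_K$ be the cells charged by $F'$, so that $K\le CN\ell^{2d}$, and let $C_0$ be the rest.

Under the prior, $G(C_k)=Z_k/\sum_{j=0}^KZ_j$, where the $Z_k$ are independent gamma variables with shapes $c_0H(C_k)$. For $k\ge1$ these shapes lie in $[e^{-C\ell^2},1]$, so the densities are at least $e^{-C\ell^2}$ on $(0,2]$. Hence the event

$$Z_0\le\frac1{2n},\qquad0\le Z_k-F'(C_k)\le\frac1{2nK}\quad(1\le k\le K)$$

has prior probability at least $e^{-CK\ell^2}$. On it, $p_G\ge(1-1/n)(p_{F'}-C\delta)$. Thus $p_G(Y_i)\ge(1-1/n)^3p^*(Y_i)$ if $Y_i\in\mathcal Y$, and $p_G(Y_i)\ge n^{-C}$ otherwise. The prior mean of $R$ is therefore at least $\exp(-CN\ell^{2d+2})$.

*Numerator.* Let $\varepsilon^2=\ell^{2d+3}n^{-q}$. Suppose that $d_{\rm H}(p_G,p^*)>\varepsilon$ and that $F\in\mathcal F$ approximates $G$. Then

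$$R(G)\le R_F:=\prod_{i:Y_i\in\mathcal Y}\frac{p_F(Y_i)+C\delta}{p^*(Y_i)},\qquad\mathbb E\sqrt{R_F}\le\Big(1-\frac{\varepsilon^2}2+C\sqrt{x^d\delta}+Cx^{-s}\Big)^n\le e^{-n\varepsilon^2/4}.$$

By Markov's inequality and a union bound, all these $R_F$ are at most $e^{-n\varepsilon^2/4}$, with probability at least $1-1/n$. Since $n\varepsilon^2=N\ell^{2d+3}$, the expected posterior mass of $\{d_{\rm H}>\varepsilon\}$ is $O(1/n)$. Convexity of $d_{\rm H}^2$ gives the first claim.

For the second claim, $\hat G_n^{\rm[B]}\ge c_0H/(c_0+n)$. So Lemma A.3 applies, by Lemma A.1(d), and the expected regret is $\preceq xn^{-q}+n^{-r}=2n^{-r}$. ∎

### A.3 Proof of Proposition 2.2

We may assume $\epsilon<r\gamma$. Lemma A.7 with $w=1$, for which $\mathcal E=0$, gives (5).

Now let $w=\langle\theta\rangle$ and $\tau_n=n^{-(1-\gamma)}+n^{-r\gamma+\epsilon}$. By (5) and Lemma A.5, $\mathbb E\,\mathcal E(G_n)\preceq\tau_n$. A second application of Lemma A.7 gives $\mathbb E\sum_yw_nh_n\preceq\tau_n$.

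With $\Lambda=3\lceil\ell^3\rceil$, we have the pointwise bound

$$\langle y\rangle h_n\le C\Lambda(w_nh_n+\psi_n)+\langle y\rangle e^{-\Lambda}.$$

To see this, consider three cases.

- If $u_n\le\Lambda$, then $\langle y\rangle\le C\Lambda w_n$ by Lemma A.1(b).
- If $u^*\le\Lambda<u_n$, then $h_n\le p^*$ and $\langle y\rangle\le C\Lambda\omega\le C\Lambda\{w_n+D(\omega,w_n)\}$.
- If both $u_n$ and $u^*$ exceed $\Lambda$, then $h_n\le e^{-\Lambda}$.

It follows that

$$\mathbb E\sum_{|y|\le2X}\langle y\rangle h_n\preceq\tau_n.\tag{A.12}$$

Lemma A.2 with $b=1$ now bounds the regret on $\mathcal A_n$, and Lemma A.5 bounds it on $\mathcal A_n^c$. This proves (6).

Finally, $\tilde G_n\ge G_0/(n+1)$, so Lemma A.3 applies to $\tilde G_n$. By convexity, $h_{\tilde G_n}\le h_n+(p_0+p^*)/(n+1)$, and $\sum_y\langle y\rangle(p_0+p^*)\le C$. Hence (7) follows from (A.12). ∎

## B Proofs: lower bounds

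### B.1 Auxiliary lemmas

**Lemma B.1.** *Let $\mu=1/(\ell t)$ and $G^*=(1-\mu)\delta_0+\mu\delta_{e_1}$. With probability tending to one, $d_{\rm H}^2(p_n,p^*)\ge c/t$ and $\operatorname{Regret}(G_n,G^*)\ge c\mu$.*

*Proof.* Since $p^*(0)\to1$, (5) and Markov's inequality give $\mathbb P(p_i(0)<0.95)\le n^{-c}$ for $n/2\le i\le n$. Let $n'=n-\lceil\ell^2/\alpha\rceil$. Apply this bound on a grid of $O(\ell^2)$ times in $[n',n]$, with spacing a small multiple of $1/\alpha$. Between grid times use $p_i(0)\ge(1-\alpha_i)p_{i-1}(0)$. With probability tending to one, $p_i(0)\ge0.9$ for all $n'\le i\le n$. We work on this event, on which also $G_n([0,1]^d)\ge1/2$.

Put

$$F(\theta)=\sum_{i\le n}\log\Big\{1+\beta_i\frac{k_\theta(Y_i)}{p_{i-1}(Y_i)}\Big\}=\log f_n(\theta)-\sum_{i\le n}\log(1-\alpha_i).$$

By (A.4), $F\le Ct$ on $[0,1]^d$. Concavity of $x\mapsto\log(1+x)$ gives $F(\theta+e_1/t)\ge e^{-1/t}F(\theta)\ge F(\theta)-C$ there. The density of $G_0$ is bounded above and below on $[0,2]^d$, so

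$$p_n(e_1)=\int\theta_1e^{-|\theta|}\,dG_n\ge\frac ct\int_{[0,1]^d}f_n(\theta+e_1/t)\,d\theta\ge\frac ct\,G_n([0,1]^d)\ge\frac ct.$$

Since $p^*(e_1)=\mu/e=o(1/t)$, the Hellinger bound follows.

Let $\pi_i=G_i(\theta_1>1/2)$. As $e^{-1/2}/0.9<3/4$, the recursion gives

$$\pi_i\le(1-\alpha_i/4)\pi_{i-1}+\alpha_i\mathbf 1\{Y_i\ne0\},\qquad n'<i\le n.$$

Iterating, $\pi_n\le e^{-c\ell^2}+Z$ for a variable $Z\ge0$ with $\mathbb EZ\le4\mu$. So $\pi_n\le\sqrt\ell\,\mu=o(1/t)$ with probability tending to one, and then

$$\hat\theta_{n,1}(e_1)=\frac{\int\theta_1^2e^{-|\theta|}\,dG_n}{p_n(e_1)}\le\frac12+\frac{\pi_n}{p_n(e_1)}\le\frac34.$$

Since $\hat\theta_1^*(e_1)=1$, the regret is at least $\mu/(16e)$. ∎

For the second construction, fix $\zeta'\in(0,\zeta)$ and put

$$u=n^{\zeta'},\qquad x=\ell^{-2}\big(u^{1+d/2}/\alpha\big)^{2/(2s+d)}.$$

Because $\zeta'<\zeta$, both $t/u$ and $x/u$ exceed a positive power of $n$, and $x\le n$.

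Call $a$ an *anchor* if $\sqrt a\in[\sqrt x,2\sqrt x]^d\cap\ell^3\sqrt u\,\mathbb Z^d$. Its *satellite* $b$ is defined by $\sqrt b=\sqrt a+\sqrt u\,e_1$. There are $K\asymp\ell^{-3d}(x/u)^{d/2}$ anchors. Let $\nu_n$ give mass $\ell^4\alpha/u$ to each anchor and mass $\mu=\ell^{-6}\alpha/u$ to each satellite. Then

$$\int\langle\theta\rangle^s\,d\nu_n\le C\ell^{4-4d-2s}\to0.\tag{B.1}$$

**Lemma B.2.** *Suppose that $G^*\in\mathcal M_s$, $G^*\ge\nu_n$ and $(G^*-\nu_n)(|\theta|>\ell)\le n^{-2}$. With probability tending to one, uniformly over such $G^*$,*

$$d_{\rm H}^2(p_n,p^*)\succeq\alpha^qu^{-q(1+d/2)},\qquad\operatorname{Regret}(G_n,G^*)\succeq\alpha^ru^\kappa.$$

*Proof.* Say that $y$ is *near* $\theta$ if $\Delta(y,\theta)\le\ell$. By Lemma A.1(a) and a binomial bound, the following hold with probability tending to one:

- the event $\Omega_n$ of Lemma A.4 occurs;
- each $Y_i$ is near its latent mean, which is an anchor, a satellite, or a point with $|\theta|\le\ell$;
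- each satellite is drawn at most $2n\mu=2t/(\ell^6u)$ times.

The counts near a given anchor have probability at least $\ell^4\alpha/(2u)$. Hence $U\le\lceil u/\ell\rceil$ near an anchor, and $U\le\lceil4\ell^4u\rceil$ near a satellite. Also $U\le C\ell^6$ on $\{|y|\le4\ell^2\}$. So for $n/2\le i\le n$,

$$u_i(y)\le\begin{cases}4u/\ell&\text{if }y\text{ is near an anchor or }|y|\le4\ell^2,\\ 13\ell^4u&\text{if }y\text{ is near a satellite.}\end{cases}\tag{B.2}$$

Fix an anchor $a$ with satellite $b$, and let

$$W=\{\theta:\sqrt u/4\le\Delta(\theta,a)\le\ell^3\sqrt u/2\}.$$

Take $\theta\in W$ and $\lceil n/2\rceil<i\le n$. If $Y_i$ comes from a satellite other than $b$, then $\Delta(Y_i,\theta)\ge\ell^3\sqrt u/3$. If it does not come from a satellite, then $\Delta(Y_i,\theta)\ge\sqrt u/5$. In both cases, (B.2) and $k_\theta\le e^{-\Delta^2}$ show that the factor in (4) is at most $1-\alpha_i/2$. If $Y_i$ comes from $b$, the factor is at most $e^{13\ell^4u}$. Using (A.4) at time $\lceil n/2\rceil$, we obtain

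$$\log f_n(\theta)\le C\ell-ct+26t/\ell^2,\qquad\text{and so}\qquad G_n(W)\le e^{-ct}.\tag{B.3}$$

Now let $y$ be near $b$. Split the posterior into the region inside $W$, the set $W$ itself, and the region beyond $W$. In the last region $\Delta(y,\theta)\ge\Delta(\theta,a)/2$. By (B.2) and (B.3),

$$\int\Delta(\theta,a)^2\,G_n(d\theta\mid y)\le\frac u{16}+e^{13\ell^4u}\Big(\ell^6u\,e^{-ct}+\sup_{v\ge\ell^6u/4}ve^{-v/4}\Big)=\frac u{16}+o(1).$$

The function $\Delta(\cdot,a)^2$ is convex, so $\Delta(\hat\theta_n(y),a)\le\sqrt u/3$.

On the other hand, $p^*(y)\ge\mu k_b(y)\ge e^{-C\ell^2}$. Lemma A.1(b) then gives $\Delta(\hat\theta^*(y),b)\le C\ell$. Comparing first coordinates,

$$\hat\theta_1^*(y)-\hat\theta_{n,1}(y)\ge\sqrt{xu}/2.$$

Moreover, every $\theta\notin W$ has $\Delta(y,\theta)\ge\sqrt u/2$. Thus $p_n(y)\le e^{-ct}+e^{-u/4}=o(p^*(y))$.

The sets of counts near the different satellites are disjoint, and each has probability at least $\mu/2$. Hence $d_{\rm H}^2(p_n,p^*)\ge K\mu/4$ and $\operatorname{Regret}(G_n,G^*)\ge K\mu xu/8$. Substituting the values of $K$, $\mu$ and $x$ gives the claim. ∎

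### B.2 Proof of Proposition 2.3

Lemma B.1 gives the terms $n^{-(1-\gamma)}$. For the other terms, complete $\nu_n$ to a probability measure by an atom at the origin. By (B.1) the result lies in $\mathcal M_s$, and Lemma B.2 applies. For the Hellinger bound, and for the regret bound when $\kappa\le0$, take $\zeta'$ close to $0$. For the regret bound when $\kappa>0$, take $\zeta'$ close to $\zeta$.

For the last assertion, fix $\zeta'\in(0,\zeta)$ with $\kappa\zeta'>\kappa_+\zeta-\epsilon$. By (B.1) we can choose $n_1<n_2<\cdots$ growing so fast that:

- $\sum_k\int\langle\theta\rangle^s\,d\nu_{n_k}\le\min\{1,M\}$;
- $\nu_{n_j}$ is supported in $\{|\theta|\le\log n_k\}$ whenever $j<k$;
- $\sum_{j>k}\nu_{n_j}(\mathbb R_+^d)\le n_k^{-2}$ for every $k$.

Let $G^*$ be $\sum_k\nu_{n_k}$, completed by an atom at the origin. This single prior satisfies the hypotheses of Lemma B.2 at every $n=n_k$, which proves the assertion. ∎
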